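# On the cost of removing recycles from process networks and feedback from combinational monotone circuits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fülöp, Imreh and Friedler showed that a simple conjunctive normal form describes the solution-structures of a process network synthesis (PNS) problem exactly if the process graph has no cycle. We determine, up to a polylogarithmic factor, the worst-case cost of making a problem cycle-free. The reformulation must preserve the optimum for all nonnegative weights of a designated set of operating units, the other units having weight zero. For a problem with $N$ arcs, $O(N^2)$ arcs always suffice. We prove that $\Omega(N^2/\log^{34}N)$ arcs can be necessary, even if every recycle that can sustain itself can also be started from the raw materials.

This follows from a theorem on Boolean circuits. We construct a monotone circuit with feedback that has at most $N$ gates and exactly one stable state for every input, while every monotone circuit without feedback for the same function has $\Omega(N^2/\log^{34}N)$ gates. Feedback can therefore save a nearly linear factor in combinational monotone circuits, and no more than a linear one. The study of this saving goes back to Rivest (1977), and to our knowledge only constant factors had been proved.

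## 1 Introduction

The combinatorial model of PNS is due to Friedler, Tarjan, Huang and Fan [6]. Blázsik and Imreh [2] identified its simplest subclass with set covering and asked for equivalent forms of more general classes. Fülöp, Imreh and Friedler [7] approached this question through a conjunctive normal form (CNF), and the work was continued in [12]. The CNF is exact when the process graph has no directed cycle, in particular for the layered $\mathrm{PNS}_k$-problems. This raises the question of how much larger a network must become if its cycles, or *recycles*, are to be removed.

The axioms of PNS allow a recycle that supplies its own inputs and could never be started. One might expect such recycles to be the only expensive ones. We show that this is not so. Networks without them correspond to *combinational* monotone circuits with feedback, that is, circuits of AND and OR gates which may contain cycles but have exactly one stable state for every input. This is a severe restriction. For example, the obvious cyclic circuit for graph reachability violates it, since an unreachable cycle can hold either value.

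Rivest [16] showed that feedback can make a combinational monotone circuit smaller: his example has $2n$ gates and needs $3n-2$ without feedback. Riedel and Bruck [15] obtained a ratio tending to 2 for combinational circuits, without assuming monotonicity. We know of no published proof of an unbounded ratio, with or without this assumption. Heath, Kolesnikov and Ostrovsky [10] and Heath [9] showed that circuits with cycles simulate random access machines with polylogarithmic overhead. This suggests a large ratio but gives no lower bound. Razborov's method of approximations [14] does not give one in its usual form either, since its bounds also hold for circuits with cycles [13, 4]. Eppstein [5] proved that many passes are necessary in the narrower model of non-adaptive edge relaxations.

Our main result, Theorem 1, is that the ratio for monotone circuits with at most $N$ gates can be $\Omega(N/\log^{34}N)$. It is never more than $N+1$. The bound is unconditional, and the function is explicit and has one output. We claim nothing for acyclic circuits with negations.

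Section 2 fixes the notation, and Section 3 translates between process networks and monotone circuits. The function and its small combinational circuit are given in Section 4. The lower bound is proved in Section 5, and its consequence for PNS is drawn in Section 6.

## 2 Notions and notations

A *structural model* $(P,R,O)$ consists of disjoint finite sets $P\neq\emptyset$ and $R$ of materials, the *products* and the *raw materials*, and a finite set $O$ of *operating units*. A unit is a pair $(\alpha,\beta)$ of nonempty finite sets of materials, its inputs and outputs. The *process graph* has an arc from every input of a unit to the unit, and from the unit to each of its outputs. A *tear set* is a set of materials meeting every directed cycle. (Such cycles are called circuits in [7]. We reserve that word for Boolean circuits.)

A set $o\subseteq O$, together with the materials incident to its units, is a *solution-structure* if this subgraph has the following properties:

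- it contains all products;
- its materials without an incoming arc are precisely its raw materials;
- it contains a path from each of its units to a product.

We assume that a solution-structure exists. The CNF of [7] expresses four conditions on $o$:

(A1) every product is an output of a unit of $o$;

(A2) no raw material is an output of a unit of $o$;

(A3) every non-raw input of a unit of $o$ is an output of a unit of $o$;

(A4) every unit of $o$ has an output that is a product or an input of a unit of $o$.

Every solution-structure fulfills (A1)–(A4), and these conditions imply all the defining properties except the existence of the paths [7, Propositions 1 and 2]. We say that the CNF is *exact* if it implies this property too.

Let $\ell$ of the units, numbered $1,\dots,\ell$, be designated as *priced*. They receive nonnegative weights $w_1,\dots,w_\ell$, and the other units have weight zero. The PNS-problem asks for a solution-structure of minimum weight. Two models with $\ell$ priced units each are *equivalent* if their optimal values agree for every $w\ge0$.

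For $x\in\{0,1\}^\ell$, let $O(x)$ be obtained from $O$ by deleting the priced units with $x_i=0$ and the units that output a raw material. Put $\varphi(x)=1$ if $O(x)$ contains the units of a solution-structure, and $\varphi(x)=0$ otherwise. We call $\varphi$ the *feasibility function*. The optimal value is $\min\{w\cdot x:\varphi(x)=1\}$, and $\varphi(x)=1$ holds exactly when the optimum for $w=\mathbf 1-x$ is zero. Hence two models are equivalent if and only if they have the same feasibility function.

A set of units is *closed* if it fulfills (A3). A unit *can be started* in $O(x)$ if it ends a sequence of units of $O(x)$ in which every input is raw or an output of an earlier unit. A model is *self-starting* if, for every $x$, every unit of every closed subset of $O(x)$ can be started in $O(x)$. Cycle-free models are self-starting.

A *monotone circuit* has as its nodes variables, the constants 0 and 1, and gates. A gate is the conjunction or the disjunction of two nodes, and one gate is the output. Cycles are permitted unless the circuit is called *acyclic*. A *feedback set* is a set of gates meeting every cycle. A *stable state* for an input $x$ is an assignment of values to the gates that satisfies the equation of every gate.

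Recomputing all gates simultaneously is a monotone map on such assignments. Its iteration from the all-zero assignment reaches the least stable state, and its iteration from the all-one assignment reaches the greatest. Both states are monotone in $x$. Monotonicity also gives the following fact.

$(*)$ If every gate with value 1 in an assignment keeps this value when recomputed, then the assignment lies below the greatest stable state.

A circuit is *combinational* if it has exactly one stable state for every input. Its output in that state is then a monotone function of the input, the function *computed* by the circuit.

## 3 Monotone circuits related to PNS

We begin with the standard way of removing feedback.

**Proposition 1.** *Let a monotone circuit have $S$ gates and a feedback set of size $t$. Its output in the greatest stable state is computed by an acyclic monotone circuit with $(t+1)S$ gates.*

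*Proof.* Replace every use of the $i$-th feedback gate by a new variable $z_i$. The circuit becomes acyclic, and for a fixed input the feedback gates compute a monotone map $\Psi:\{0,1\}^t\to\{0,1\}^t$. Stable states correspond to fixed points of $\Psi$, and the correspondence preserves order. The sequence $\mathbf 1,\Psi(\mathbf 1),\dots$ decreases, so it reaches the greatest fixed point within $t$ steps. Thus $t$ copies of the circuit find this point, and one more copy gives the output. □

**Proposition 2.** *If a model has $N$ arcs and a tear set of size $t$, then its feasibility function has an acyclic monotone circuit with $O((t+1)N)$ gates.*

*Proof.* First, $\varphi(x)=1$ if and only if some closed subset of $O(x)$ outputs all products. Necessity is clear. For sufficiency, delete from such a set the units that have no path within it to a product, as in the proof of [7, Proposition 5]. Every producer of a product remains, and so does every producer of an input of a remaining unit. The result is a solution-structure.

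Now introduce a node for every material and every unit. A raw material is the constant 1. Any other material is the disjunction of its producers. A unit that outputs a raw material is the constant 0. Any other unit is the conjunction of its inputs and, if it is priced, of its variable. The output is the conjunction of the products. With binary gates, this circuit has $O(N)$ gates and a feedback set of size at most $t$.

In a stable state, the units with value 1 form a closed subset of $O(x)$. Conversely, by $(*)$, all units of any closed subset of $O(x)$ have value 1 in the greatest stable state. The output in that state is therefore $\varphi(x)$, and Proposition 1 applies. □

**Proposition 3.** *Let a combinational monotone circuit with $S$ gates, $\ell$ variables and a feedback set of size $t$ compute a function $f\not\equiv0$. Then $f$ is the feasibility function of a self-starting model with $O(S+\ell)$ arcs and a tear set of size $t$, whose CNF is exact.*

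*Proof.* Take a material $X_v$ for every node $v$, and one more material $Z$. The only raw material is $X_1$, which belongs to the constant 1. The products are $Z$ and the material of the output gate. The units are:

- the priced unit $(\{X_1\},\{X_v,Z\})$ for each variable $v$;
- the unit $(\{X_u,X_v\},\{X_g,Z\})$ for each gate $g=u\wedge v$;
- the units $(\{X_u\},\{X_g,Z\})$ and $(\{X_v\},\{X_g,Z\})$ for each gate $g=u\vee v$.

The materials of the feedback gates form a tear set. Every unit outputs the product $Z$, so the CNF is exact.

Let $o\subseteq O(x)$ be closed. By $(*)$, every gate whose material is produced in $o$ has value 1 in the greatest stable state, which is also the least. The iteration that leads to the least stable state gives a start-up sequence in $O(x)$ producing the materials of all variables and gates with value 1. Hence every unit of $o$ can be started. The same argument shows that $\varphi(x)=1$ implies $f(x)=1$. Conversely, if $f(x)=1$, the start-up sequence is a closed set that outputs both products. □

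## 4 A function with a small combinational circuit

From now on, $\lambda$ is a sufficiently large integer and $K$ is an integer, with

$$n=2^\lambda,\qquad B=9\lambda^4,\qquad L=B\lambda,\qquad 2\le K\le n/\lambda^9. \tag{1}$$

Let $C$ be the power of two with $\lambda\le C<2\lambda$. An *address* is an element of $\{0,1\}^\lambda$. A *word* is a $B$-tuple of addresses, so it has $L$ bits. A *cell* is a pair $(a,j)$, where $a$ is an address and $1\le j\le C$.

We code the bit 1 by the pair 10 and the bit 0 by the pair 01. These two pairs are *proper*. On proper pairs, any Boolean circuit can be simulated by a monotone one with a constant factor more gates, since negation only exchanges two wires.

The function $f_{\lambda,K}$ has $L$ pairs of variables for each cell, hence $O(n\lambda^6)$ variables. Its value is determined by the following procedure. Fix a word $a^1$ consisting of $B$ distinct addresses. In round $k=1,\dots,K$, perform these steps for $i=1,\dots,B$.

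1. Let $a$ be the $i$-th address of $a^k$, and suppose that this is its $j$-th use since the start. If $j>C$, stop with value 0.
2. Read the cell $(a,j)$. If one of its pairs is 11, stop with value 1. Otherwise, if one of its pairs is 00, stop with value 0.
3. Otherwise the cell codes a word. Call it $y_{k,i}$.

At the end of the round put

$$a^{k+1}=y_{k,1}\oplus\dots\oplus y_{k,B}, \tag{2}$$

where $\oplus$ is bitwise addition modulo 2. If all rounds are completed, the value is the first bit of $a^{K+1}$.

Improper pairs in unread cells have no effect. The lower bound will rest on this.

The circuit needs a memory that answers a request correctly whatever the later requests are, even if they are improper. Serving adaptive requests through a single routing network is the idea of [9, 10]. We give a monotone version, built from the classical odd-even concentrator.

**Proposition 4.** *There is an acyclic monotone circuit with $O(n\lambda^8)$ gates and $Cn$ ports with the following property. It has access to the variables of all cells, and each port receives $\lambda$ pairs and returns $L$ pairs. Suppose that ports $1,\dots,p$ receive proper codes of addresses, and that no address occurs more than $C$ times at ports $1,\dots,p-1$. If port $p$ carries the $j$-th occurrence of the address $a$, then it returns the contents of the cell $(a,j)$ when $j\le C$, and all zeros when $j=C+1$.*

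*Proof.* For a proper pair $(c,c')$, the *selector* $(c\wedge u)\vee(c'\wedge v)$ equals the selected one of $u$ and $v$, whatever the other is. From selectors we build switches with two inlets and two outlets. A switch passes requests forward and answers backward, under the same control pair.

For a power of two $m$, define a network $\Gamma_m$ with $m$ inlets and $m$ outlets. Every request contains a pair telling whether it is *marked*. The network $\Gamma_1$ is a single connection. For $m>1$, the network $\Gamma_m$ consists of $m/2$ switches followed by two copies $\Gamma'$ and $\Gamma''$ of $\Gamma_{m/2}$. Switch $i$ joins inlets $2i-1$ and $2i$ to the $i$-th inlets of the two copies. It sends inlet $2i-1$ to $\Gamma'$ if the number of marks at inlets $1,\dots,2i-1$ is odd, and to $\Gamma''$ if it is even. The controls are computed by a chain of parity circuits on pairs, each using only the marks just named. The $r$-th outlets of $\Gamma'$ and $\Gamma''$ are outlets $2r-1$ and $2r$ of $\Gamma_m$.

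We claim that if the marks at inlets $1,\dots,p$ are proper, then the $r$-th marked inlet among them is joined to outlet $r$ through switches with proper controls. Indeed, the first $\lceil p/2\rceil$ switches have proper controls. The first $p$ requests therefore occupy an initial segment of the inlets of each copy. The marked ones go alternately to $\Gamma'$ and $\Gamma''$, beginning with $\Gamma'$. The claim follows by induction on $m$.

We construct the memory by induction on the number $d$ of address bits, with $m=C2^d$ ports. For $d=0$, port $j$ returns the $j$-th cell. For $d>0$, use one copy of $\Gamma_m$ for each $b\in\{0,1\}$, in which the requests with first bit $b$ are marked. Connect its first $m/2$ outlets to a memory for the addresses beginning with $b$, passing on the other $d-1$ pairs. Its remaining outlets are answered by zeros. At each port, the first address bit selects one of the two answers.

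Suppose that port $p$ satisfies the hypothesis and carries the $r$-th request with first bit $b$. If $r\le m/2$, the claim shows that the induction hypothesis applies to port $r$ of the smaller memory, and that its answer returns to port $p$. If $r>m/2$, every address beginning with $b$ has already been used $C$ times. Then $j=C+1$, and the answer zero is correct.

Requests and answers have $O(L)$ wires, so $\Gamma_m$ has $O(Lm\log m)$ gates. Each of the $\lambda$ levels of the memory thus has $O(LCn\lambda)$ gates, and the total is $O(n\lambda^8)$. □

**Proposition 5.** *The function $f_{\lambda,K}$ is computed by a combinational monotone circuit with $O(n\lambda^8)$ gates and a feedback set of size at most $18K\lambda^5$. In particular, it is monotone.*

*Proof.* Assign the $KB$ readings of the procedure, in order, to the first $KB$ ports of the memory. Feed zeros to the other ports. Let $D_p$ state that some pair returned by port $p$ is 11, and let $E_p$ state that none of them is 00. Both are monotone conditions. Put $U_0=0$, $V_0=1$ and

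$$U_p=U_{p-1}\vee(V_{p-1}\wedge D_p),\qquad V_p=U_p\vee(V_{p-1}\wedge E_p).$$

The pair $(U_p,V_p)$ is $(0,1)$ as long as all answers are proper. At the first improper answer it becomes $(1,1)$ if that answer contains 11, and $(0,0)$ otherwise. After that it does not change, whatever the later answers are.

The ports of round 1 receive the code of $a^1$. For each round $k$, simulate (2) on the pairs returned in this round, and pass each of the resulting $2L$ wires $z$ through

$$U_{kB}\vee(V_{kB}\wedge z). \tag{3}$$

For $k<K$, the wires (3) supply the addresses of round $k+1$. For $k=K$, the first of them is the output. The part outside the memory has $O(KBL)=O(n)$ gates. Every cycle passes through one of the $2LK=18K\lambda^5$ wires (3).

Fix an input and any stable state. We show by induction on $k$ that one of the following holds.

- The procedure completes round $k$, we have $(U_{kB},V_{kB})=(0,1)$, and the wires (3) of round $k$ code $a^{k+1}$.
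- The procedure stops in round $k$ or earlier with a value $b$, and $U_{kB}$, $V_{kB}$ and all wires (3) of round $k$ equal $b$.

If the procedure stopped before round $k$, the pair $(U,V)$ stays at $(b,b)$, and the second case holds. Otherwise all ports of rounds $1,\dots,k$ carry the correct addresses. By Proposition 4, the answers in round $k$ are the contents of the cells read by the procedure, up to and including the reading at which it stops, if there is one. A stop in step 1 gives the answer zero. The behaviour of $(U,V)$ and formula (3) now give the assertion.

Thus all stable states agree on a feedback set, and hence on all gates. A stable state exists by monotonicity, and its output is $f_{\lambda,K}$. □

## 5 A lower bound for circuits without feedback

We attach to each node two families of short certificates, one for each value, as in the symmetric form of the method of approximations [1, 8]. The new feature is that the families change as we move through the circuit. After each block of gates, one more round of the procedure is disclosed, and all families are rebuilt. We shall see that a block of $n/\lambda^9$ gates is too small to overtake this disclosure.

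A *position* is a pair $p=(k,i)$ with $1\le k\le K$ and $1\le i\le B$. It lies in *round* $k$. Choose words $y_p$ independently and uniformly at all positions, and define $a^2,\dots,a^{K+1}$ by (2). The address of position $(k,i)$ is the $i$-th address of $a^k$. If this is the $j$-th use of that address $a$, and $j\le C$, then $(a,j)$ is the *cell of the position*. If $j>C$, the position has no cell, and we speak of an *overflow*. Different positions have different cells. The words of rounds $1,\dots,k$ determine the cells of rounds $1,\dots,k+1$.

The addresses of round 1 are distinct, and those of the later rounds are independent and uniform. Therefore

$$\Pr[\text{some overflow occurs}]\le n\,(KB/n)^\lambda=o(1). \tag{4}$$

A *term* is a partial map from cells to words. Its *size* is the number of cells on which it is defined. Two terms *conflict* if they assign different words to some cell. A term *blocks* a family of terms if it conflicts with every member. We fix an ordering of all cells and of all terms.

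Let $\rho_k$ be the term that assigns $y_p$ to the cell of $p$, for every position $p$ of round $k$ that has a cell. Put $\rho_{>k}=\rho_{k+1}\cup\dots\cup\rho_K$.

A *probe* of $\rho_{>k}$ is a deterministic decision tree that queries cells. If $\rho_{>k}$ is defined on the queried cell, the probe learns the word, and we say that it *finds* the cell. Otherwise it receives a negative answer.

**Proposition 6.** *Let $0\le k<K$, and fix the words of rounds $1,\dots,k$. Let $\Pi$ be a set of positions in rounds $k+2,\dots,K$. A probe of $\rho_{>k}$ with at most $Q<B$ queries finds the cells of at least $\lambda$ positions of $\Pi$ with probability at most $3(Q|\Pi|/n)^\lambda$.*

*Proof.* We may assume that no query is repeated. A *scenario* assigns distinct positions of rounds $k+2,\dots,K$ to some of the query numbers $1,\dots,Q$. The *true* scenario records which queries find cells of these rounds, and at which positions.

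Given any scenario, simulate the probe as follows. If the current query number is assigned a position $p$, answer $y_p$ and record the claim that the address of $p$ is the address of the queried cell. If it is unassigned and the cell belongs to a position $p$ of round $k+1$, answer $y_p$. In all other cases answer negatively. The cells of round $k+1$ are fixed, so the simulation inspects at most $Q$ of the random words and nothing else.

Since $Q<B$, each of the rounds $k+1,\dots,K$ contains a word that was not inspected. By (2), conditionally on the whole simulation, the words $a^{k+2},\dots,a^{K+1}$ are independent and uniform.

If a scenario with $j$ positions is the true one, the simulation coincides with the actual run, records $j$ claims, and all of them hold. This has probability at most $n^{-j}$. Summing over the scenarios with at least $\lambda$ positions in $\Pi$ gives at most

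$$\binom Q\lambda\Big(\frac{|\Pi|}{n}\Big)^{\lambda}\Big(1+\frac{KB}{n}\Big)^{Q}.$$

By (1), the last factor is at most $\exp(81/\lambda)\le3$. □

Put $s=2\lambda$. We need two ways of obtaining a term that blocks a family $\mathcal B$. The first adapts the passage from certificates to decision trees of Blum and Impagliazzo [3].

The *search against* $\mathcal B$ is the following probe. It maintains the term $\tau$ consisting of the cells found so far and their words. In each step it takes the first member of $\mathcal B$ that does not conflict with $\tau$ and queries all cells of that member. It returns $\tau$ when no such member exists, or after $s$ steps.

**Proposition 7.** *Let $0\le k<K$, and fix the words of rounds $1,\dots,k$ and a family $\mathcal B$ of terms of size at most $r$.*

*(a) The search against $\mathcal B$ makes at most $rs$ queries. If $\rho_{>k}$ contains a term of size at most $s$ that blocks $\mathcal B$, then the returned term blocks $\mathcal B$.*

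*(b) Let $r=s$. With probability at least $1-3(72/\lambda^2)^\lambda$, every term $\omega\subseteq\rho_{>k}$ that blocks $\mathcal B$ and has fewer than $\lambda$ cells in round $k+1$ contains a term of size at most $s$ that blocks $\mathcal B$.*

*Proof.* Let $\omega\subseteq\rho_{>k}$ block $\mathcal B$, and let $\tau\subseteq\rho_{>k}$ not conflict with some $\beta\in\mathcal B$. Any cell at which $\omega$ conflicts with $\beta$ lies outside the domain of $\tau$.

For (a), it follows that every step finds a new cell of $\omega$. After at most $s$ steps, $\tau$ either blocks $\mathcal B$ already or contains $\omega$, in which case it also blocks $\mathcal B$.

For (b), start with $\tau=\emptyset$. While $\tau$ does not block $\mathcal B$, take the first $\beta\in\mathcal B$ not conflicting with $\tau$, and add to $\tau$ one cell of $\omega$, with its word, at which $\omega$ conflicts with $\beta$. If this ends within $s$ steps, we have the required term.

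Otherwise, record for each of the first $s$ steps the index of the chosen cell within $\beta$. Every sequence in $\{1,\dots,s\}^s$ defines a probe, independent of $\omega$, which follows these indices and halts when it cannot proceed or gets a negative answer. The probe of the recorded sequence finds $s$ cells of $\omega$, more than $\lambda$ of them in rounds $k+2,\dots,K$. By Proposition 6, the probability that one of the $s^s$ probes finds that many cells in these rounds is at most

$$s^s\cdot3(sKB/n)^\lambda=3(s^3KB/n)^\lambda\le3(72/\lambda^2)^\lambda.\qquad\square$$

**Proposition 8.** *Every acyclic monotone circuit for $f_{\lambda,K}$ has more than $(K-1)\lfloor n/\lambda^9\rfloor$ gates.*

*Proof.* Put $\Delta=\lfloor n/\lambda^9\rfloor$, and suppose that there is such a circuit with at most $(K-1)\Delta$ gates. Divide a topological order of its gates into consecutive blocks $G_1,\dots,G_{K-1}$ of at most $\Delta$ gates each, some possibly empty. Let $G_0$ consist of the variables and the constants. Let $H_k$ be the set of nodes outside $G_k$ that feed a gate of $G_k$. Then $H_k\subseteq G_0\cup\dots\cup G_{k-1}$ and $|H_k|\le2\Delta$.

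For $b\in\{0,1\}$, let $x^b$ be the input in which the cells of $\rho_{>0}$ hold the codes of their words and all other variables equal $b$. A node is *forced to 1* if its value on $x^0$ is 1, and *forced to 0* if its value on $x^1$ is 0. (This is the three-valued evaluation used in the study of hazards; see [11].) If a conjunction is forced to 1, so are both its arguments. If it is forced to 0, so is one of them. The dual statements hold for disjunctions.

*Construction of the families.* At stage $k=0,\dots,K-1$, we give each node $g\in G_0\cup\dots\cup G_k$ two families of terms, $\mathcal A_g^0$ and $\mathcal A_g^1$, with the following properties:

(i) they depend only on the words of rounds $1,\dots,k$;

(ii) their members have size at most $s$;

(iii) every member of $\mathcal A_g^0$ conflicts with every member of $\mathcal A_g^1$.

At stage 0, let $g$ be a variable of the cell $c$. Then $\mathcal A_g^b$ consists of the terms defined only on $c$ whose word, when coded, gives $g$ the value $b$. For the constant $b$, take $\mathcal A^b=\{\emptyset\}$ and $\mathcal A^{1-b}=\emptyset$.

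At stage $k\ge1$ we first treat the *old* nodes, those of $G_0\cup\dots\cup G_{k-1}$. For such a node $g$, starting from its families at stage $k-1$, put

$$\mathcal C_g^1=\{\text{terms of size}\le s^2\text{ blocking }\mathcal A_g^0\},\qquad \mathcal C_g^0=\{\text{terms of size}\le s^3\text{ blocking }\mathcal C_g^1\}.$$

The *two searches of $g$* at this stage are the searches against this $\mathcal A_g^0$ and against $\mathcal C_g^1$, both run on $\rho_{>k-1}$. Each makes at most $s^3$ queries. As decision trees, they depend only on the words of rounds $1,\dots,k-1$.

The new family $\mathcal A_g^b$ is obtained from $\mathcal C_g^b$ in three steps: discard the terms that conflict with $\rho_k$, remove the cells of round $k$ from the others, and keep the results of size at most $s$. Properties (i) and (ii) are clear. Property (iii) holds because two terms that both agree with $\rho_k$ cannot conflict at a cell of round $k$.

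Next we treat the gates of $G_k$ in order, using the families of stage $k$. For $g=u\wedge v$, put $\mathcal A_g^0=\mathcal A_u^0\cup\mathcal A_v^0$, and let $\mathcal A_g^1$ consist of all terms of size at most $s$ that block this union. For $g=u\vee v$, exchange the roles of 0 and 1. Again (i)–(iii) hold.

*Exceptional events.* At each stage $k\ge1$ we consider three kinds of events.

(E1) A given search of an old node finds at least $\lambda$ cells of rounds $k+1,\dots,K$. By Proposition 6, applied with $k-1$ in place of $k$, this has probability at most $3(s^3KB/n)^\lambda\le3(72/\lambda^2)^\lambda$.

(E2) The searches of the nodes of $H_k$ together find at least $\lambda$ cells of round $k+1$. In this case some sequence of $\lambda$ of these searches, repetitions allowed, already does so. There are at most $(4\Delta)^\lambda$ such sequences. Each, run consecutively, is a probe with at most $\lambda s^3=8\lambda^4<B$ queries. Apply Proposition 6 with $k-1$ in place of $k$ and with round $k+1$ as $\Pi$. The probability is at most

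$$(4\Delta)^\lambda\cdot3(8\lambda^4B/n)^\lambda\le3(288/\lambda)^\lambda .$$

(E3) For a given gate of $G_k$, the conclusion of Proposition 7(b) fails for the union formed at that gate. By (i) and (ii), this has probability at most $3(72/\lambda^2)^\lambda$.

There are $O(n^2)$ nodes and fewer than $n$ stages, and each bound is $n^{-\omega(1)}$. Together with (4), this shows that with probability $1-o(1)$ there is no exceptional event and no overflow. Call such an outcome *good*.

*Correctness on good outcomes.* We claim that on a good outcome, at every stage $k$,

$$\text{if }g\in G_0\cup\dots\cup G_k\text{ is forced to }b,\text{ then }\rho_{>k}\text{ contains a member of }\mathcal A_g^b. \tag{5}$$

Such a member will be called a *witness* of $g$. At stage 0 the claim holds because a forced variable belongs to a cell of $\rho_{>0}$.

Assume (5) at stage $k-1$, and let an old node $g$ be forced to $b$. If $b=1$, its witness blocks $\mathcal A_g^0$ by (iii). By Proposition 7(a), its first search then returns a member of $\mathcal C_g^1$. If $b=0$, its witness belongs to $\mathcal A_g^0$ and therefore blocks $\mathcal C_g^1$. Its second search then returns a member of $\mathcal C_g^0$. In both cases the returned term lies in $\rho_{>k-1}$. As (E1) does not occur, removing its cells of round $k$ leaves fewer than $\lambda$ cells. What remains is a witness at stage $k$.

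Let $F$ be the set of cells of round $k+1$ found by the searches of the nodes of $H_k$. As (E2) does not occur, $|F|<\lambda$. The witnesses just obtained for the forced nodes of $H_k$ have all their cells of round $k+1$ in $F$. We show, in topological order, that every forced gate of $G_k$ has a witness with the same property.

By symmetry, let $g=u\wedge v$. If $g$ is forced to 0, use the witness of an argument that is forced to 0. If $g$ is forced to 1, let $\omega\subseteq\rho_{>k}$ be the union of the witnesses of $u$ and $v$. It blocks $\mathcal A_u^0\cup\mathcal A_v^0$, and its cells of round $k+1$ lie in $F$. As (E3) does not occur, $\omega$ contains a member of $\mathcal A_g^1$, which is the required witness. This proves (5).

*The contradiction.* Let $g$ be the output gate, and let $b$ be the first bit of $a^{K+1}$. In the absence of overflow, the procedure of Section 4 reads exactly the words $y_p$ on both $x^0$ and $x^1$. Hence $g$ is forced to $b$.

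Take the family $\mathcal A_g^0$ at stage $K-1$, and run the search against it on $\rho_{>K-1}=\rho_K$. Guess 1 if the returned term blocks $\mathcal A_g^0$, and 0 otherwise. On a good outcome the guess equals $b$. For $b=1$ this follows from (5), (iii) and Proposition 7(a). For $b=0$, the term $\rho_K$ contains a member of $\mathcal A_g^0$, so no part of $\rho_K$ blocks that family. The guess is thus correct with probability $1-o(1)$.

On the other hand, once the words of rounds $1,\dots,K-1$ are fixed, so are the search and the cells of round $K$. The search inspects at most $s^2<B$ words of this round. By (2), the bit $b$ is uniform conditionally on everything inspected. The guess is therefore correct with probability exactly $1/2$, a contradiction for large $\lambda$. □

**Theorem 1.** *For infinitely many $N$ there is an explicit monotone Boolean function that is computed by a combinational monotone circuit with at most $N$ gates, while every acyclic monotone circuit for it has $\Omega(N^2/\log^{34}N)$ gates. Conversely, every function computed by a combinational monotone circuit with $N$ gates has an acyclic monotone circuit with at most $N(N+1)$ gates.*

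*Proof.* Take $f_{\lambda,K}$ with $K=\lfloor n/\lambda^9\rfloor$. Proposition 5 gives a combinational circuit with at most $N=cn\lambda^8$ gates, for an absolute integer constant $c$. Proposition 8 gives the lower bound $\Omega(n^2/\lambda^{18})=\Omega(N^2/\log^{34}N)$. The second assertion is Proposition 1 with all gates as the feedback set. □

## 6 Reformulation of a PNS-problem without recycles

Returning to process networks, we obtain a bound for every value of $K$, and for the partial as well as the complete removal of recycles.

**Theorem 2.** *(a) Every model with $N$ arcs and a tear set of size $t$ is equivalent to a cycle-free model with $O((t+1)N)$ arcs.*

*(b) Let $\lambda$ be sufficiently large, let $K$ satisfy (1), and put $t=18K\lambda^5$. There is a self-starting model with an exact CNF, with at most $N=\Theta(2^\lambda\lambda^8)$ arcs and with a tear set of size at most $t$, which has the following property. Every equivalent model with $N'$ arcs and a tear set of size $t'$ satisfies*

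$$(t'+1)N'=\Omega\big(tN/\log^{22}N\big).$$

*Proof.* For (a), apply Proposition 2, and then Proposition 3 with the empty feedback set.

For (b), apply Proposition 3 to the circuit of Proposition 5. An equivalent model has the feasibility function $f_{\lambda,K}$. By Proposition 2, this function then has an acyclic monotone circuit with $O((t'+1)N')$ gates. By Proposition 8, the number of gates is $\Omega(Kn/\lambda^9)=\Omega(tN/\lambda^{22})$. □

Taking $t'=0$ and the largest admissible $K$ gives the following statement.

**Corollary 1.** *For infinitely many $N$ there is a self-starting model with an exact CNF and at most $N$ arcs such that every equivalent cycle-free model, and in particular every equivalent $\mathrm{PNS}_k$-problem for any $k$, has $\Omega(N^2/\log^{34}N)$ arcs.*

These bounds concern reformulations that serve all nonnegative weights of the priced units at once, just as the constraints in [7] do not depend on the weights. Among such reformulations, copying the network once for each tear material is optimal in the worst case up to a polylogarithmic factor.
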